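# Maximal thermodynamic efficiency of catalytic communication channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider channels whose output is the state of a finite Markov jump process, read once per use, and whose input acts catalytically: it multiplies the forward and backward rates of each transition by a common factor, which varies between inputs by a ratio of at most $a$. For independent input symbols, we prove that the mutual information per unit of entropy production is at most $\eta_a=[(\sqrt a-1)/(\sqrt a+1)]^2$, for every network and arbitrarily far from equilibrium. This replaces the known bound of one. If independent messages are instead sent by an arbitrary protocol, each nat still costs at least $(\eta_a^{-1}-1)k_b$. Both constants are optimal for every $a>1$. We construct channels with large alphabets that approach them while holding each input for arbitrarily many mixing times, and we show that large alphabets are necessary in this regime.

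---

*Introduction*—Whether sending information must produce entropy is an old question. Landauer answered it in the negative, using a transmitter that slowly reshapes a potential [1]. Any positive cost must therefore come from a restriction on the transmitter. Freitas, Harunari, and Esposito [2], building on Ref. [3], found a broad restriction of this kind: symbols are carried by steady states, and the input is changed abruptly and then kept for many relaxation times. For independent symbols they showed that the entropy $\Sigma_{\rm s}$ produced per use and the mutual information $I$ satisfy $\eta\equiv k_bI/\Sigma_{\rm s}\le1$.

Their sensing example obeys a further restriction, which this bound does not use. The receptor speeds up a reaction in both directions by the same factor $a$, so it changes a kinetic barrier and leaves all thermodynamic forces untouched. Enzymes act in this way, as do inputs that tune the coupling of a circuit to its reservoirs [3]. One can then ask how efficient such a channel could be if the network behind the receptor were designed freely.

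In this Letter we answer the question for finite Markov networks whose state is read once per use. For independent input symbols, the supremum of the efficiency is

$$
\eta_a=\left(\frac{\sqrt a-1}{\sqrt a+1}\right)^2 . \tag{1}
$$

It can be approached within the class of channels of Ref. [2]. When independent messages may be encoded by any protocol, the infimum of the cost per nat drops from $k_b/\eta_a$ to $k_b/\eta_a-k_b$. Thus a better transmitter can save exactly the amount $k_b$ charged by the earlier bound, and the remainder is unavoidable.

*Catalytic channels*—We set $k_b=1$. The output lives on a finite connected network with states $y\in\mathcal Y$. Two states may be joined by several edges, one for each mechanism. Under the input $x\in\mathcal X$, an edge $e$ from $y$ to $y'$ has forward and backward rates $\gamma^x_ew^+_e$ and $\gamma^x_ew_e^-$, all positive. We call the channel *catalytic with contrast $a>1$* if

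$$
\gamma_e^x\le a\,\gamma_e^{x'}\qquad\text{for all }e,x,x'. \tag{2}
$$

There is no constraint on the topology or on the rates $w_e^\pm$. For a distribution $p$, the currents, forces, and entropy production rate are

$$
J_e=\gamma^x_e(w_e^+p_y-w_e^-p_{y'}),\qquad F_e=\ln\frac{w_e^+p_y}{w_e^-p_{y'}},\qquad \dot\Sigma=\sum_eJ_eF_e=\dot\Phi+\dot H .
$$

Here $H$ is the Shannon entropy of $p$, and $\Phi$ is the entropy flow, to which a forward or backward jump contributes $\pm\ln(w_e^+/w_e^-)$.

The transmitter holds independent, finite-valued messages $m_1,\dots,m_K$, which are also independent of the initial state $Y_0$. The receiver reads the state $Y_k$ at time $k\tau$ and obtains the information $I_k=I(m_k;Y_k)$. A *direct* transmitter applies the input $x=m_k$ throughout use $k$. A *general* transmitter applies any piecewise constant input $x(t)$, which may switch many times per use and depend on all the messages.

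As in Ref. [2], the input is an external control. The total entropy production $\Sigma_{\rm tot}$ is computed for fixed messages and then averaged over them. We write $I$ and $\Sigma_{\rm s}$ for the limits of $\sum_kI_k/K$ and $\Sigma_{\rm tot}/K$. For a direct transmitter with identically distributed messages and complete relaxation, these are the quantities of Ref. [2].

*Thermodynamic cost*—We first bound how fast a change of barriers can separate two distributions. Let $p$ evolve with rates $\gamma_ew_e^\pm$ and $q$ with rates $w_e^\pm$. Appendix A shows that their relative entropy obeys

$$
\frac{d}{dt}D(p\|q)\le\sum_e\frac{(\gamma_e-1)^2}{4\gamma_e}\,J_eF_e , \tag{3}
$$

where the currents and forces are those of $p$.

Put $b=\sqrt a$. By Eq. (2), we can rescale each pair $w_e^\pm$ so that all $\gamma_e^x$ lie in $[1/b,b]$. Integrating Eq. (3) under any input protocol then gives

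$$
D(p_t\|q_t)\le D(p_0\|q_0)+g\,\Sigma,\qquad g=\frac{(b-1)^2}{4b}=\frac{\eta_a}{1-\eta_a}, \tag{4}
$$

with $\Sigma$ the entropy produced by $p$. We combine this with the standard inequality $I(U;Y)\le\langle D(p_{Y|U}\|q)\rangle$, which holds for every $q$ and is an equality when $q$ is the law of $Y$ [4].

Consider a direct transmitter. During use $k$, let $p$ be the law of the state given $m_k$. For every value of $m_k$ it starts from the law of $Y_{k-1}$, which we take as $q_0$. If $\Phi_k$ is the mean entropy flow in this use, averaging Eq. (4) gives

$$
I_k\le g\,[\Phi_k+H(Y_k|m_k)-H(Y_{k-1})].
$$

Since $H(Y_k|m_k)=H(Y_k)-I_k$, this reads $I_k/\eta_a\le\Phi_k+H(Y_k)-H(Y_{k-1})$. The right-hand sides sum to $\Sigma_{\rm tot}+I(m_1,\dots,m_K;Y_K)$, and the last term is at most $\ln|\mathcal Y|$.

For a general transmitter, let $p$ be the law of the state given all messages, and let $q_0$ be the law of $Y_{k-1}$ given the earlier messages $m_{<k}$. If $\Sigma_k$ is the part of $\Sigma_{\rm tot}$ produced in use $k$, Eq. (4) gives

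$$
I(m_{\ge k};Y_k|m_{<k})\le I(m_{\ge k};Y_{k-1}|m_{<k})+g\,\Sigma_k .
$$

By the chain rule and the independence of the messages, the left-hand side is at least $I_k+I(m_{>k};Y_k|m_{\le k})$. The sum over $k$ telescopes to $\sum_kI_k\le g\,\Sigma_{\rm tot}$. We have obtained our first main result.

**Theorem 1.** *For every catalytic channel of contrast $a$, every $\tau>0$, and independent messages,*

$$
\Sigma_{\rm tot}\ge\eta_a^{-1}\sum_kI_k-\ln|\mathcal Y|\qquad\text{(direct transmitter)}, \tag{5}
$$

$$
\Sigma_{\rm tot}\ge(\eta_a^{-1}-1)\sum_kI_k\qquad\text{(general transmitter)}. \tag{6}
$$

*In particular, a direct transmitter has efficiency $I/\Sigma_{\rm s}\le\eta_a$.*

No separation of time scales was needed. Equation (6) thus excludes Landauer's dissipationless communication at any finite contrast, however slowly the input is varied.

*Reaching the maximal efficiency*—One might expect these bounds to be far from tight when the output relaxes fully. A distribution without currents is stationary for all inputs at once, so a catalytic channel must keep dissipating to maintain an informative steady state. Any fixed network of this kind becomes arbitrarily inefficient as $\tau$ grows [2].

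We measure relaxation by the mixing time $t_{\rm mix}$. This is the least time after which, for every fixed input, the distributions reached from any two states are within total variation distance $1/4$. After one use that distance is at most $4^{-\lfloor\tau/t_{\rm mix}\rfloor}$. Our second main result is that requiring $\tau\gg t_{\rm mix}$ does not improve either constant.

**Theorem 2.** *Let $a>1$ and $\epsilon>0$. For each of the following two transmitters there is a sequence of catalytic channels of contrast $a$ and holding times $\tau$, with independent messages uniform on $M\to\infty$ values, such that:*

*(a) with the input $x=m_k$ held during use $k$, $\ \Sigma_{\rm s}\le(\eta_a^{-1}+\epsilon)\,I$;*

*(b) with the input $x=(m_{k-1},m_k)$ held during use $k$, $\ \Sigma_{\rm s}\le(\eta_a^{-1}-1+\epsilon)\,I$.*

*In both cases $m_k$ can be read from $Y_k$ with error probability tending to zero, $I=[1-o(1)]\ln M$, and*

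$$
\tau/t_{\rm mix}\ge c(a,\epsilon)\,\frac{\ln M}{(\ln\ln M)^3},\qquad c(a,\epsilon)>0. \tag{7}
$$

The proof occupies Appendices B–E. The network consists of a writer and a register.

The writer works like a counterflow heat exchanger. It brings $n$ spins of small polarization $h$, which carry free energy of about $nh^2/2$, into successive contact with $n$ unpolarized spins. The input chooses which joint flips are fast. The second set leaves with polarization of about $\sqrt{\eta_a}\,h$ and with signs that spell a codeword. It then holds about $\eta_anh^2/2$ nats, which can be decoded into the register almost reversibly.

The register checks its content against the input by kinetic proofreading [5], and restarts the writer when the two disagree. Checking costs only $O(\ln^2n)$ per mixing time, while the message has a length of order $n$. The idle dissipation is therefore negligible over very many mixing times.

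In case (b), the old message is moved into the signs of the first set of spins instead of being discarded. The transmitter remembers these signs and compensates for them. This saves the cost of erasure, as in Bennett's use of a copy to erase reversibly [6].

*The price of full relaxation*—These channels have very large alphabets, and that cannot be avoided. Let $\pi_{y|x}$ be the steady state for input $x$, and let $\mathcal C$ be the capacity of the memoryless channel $\pi_{y|x}$. Appendix F proves the following.

**Theorem 3.** *In a catalytic channel of contrast $a$, holding any input for a time $\tau$, from any initial distribution, produces an entropy of at least*

$$
\left\lfloor\frac{\tau}{t_{\rm mix}}\right\rfloor\frac{\mathcal C}{38a\,(2+\ln|\mathcal X|)} . \tag{8}
$$

At fixed contrast, the steady-state information per unit of entropy can thus stay bounded away from zero only if $\tau/t_{\rm mix}=O(\ln|\mathcal X|)$. Equation (7) reaches this limit up to a factor $(\ln\ln M)^3$.

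*Sensing model*—In the model of Refs. [2,7], a bound receptor multiplies both rates of a phosphorylation reaction by $a$. Theorem 1 applies to it for any ATP affinity. It also applies to any larger network that the receptor controls in the same way. The minimal costs per nat are:

| $a$ | $\eta_a$ | direct transmitter | general transmitter |
|---|---|---|---|
| 2 | 0.029 | 34.0 | 33.0 |
| 10 | 0.270 | 3.71 | 2.71 |
| 50 | 0.566 | 1.77 | 0.77 |

As $a\to1$, the non-adiabatic efficiency studied in Ref. [2] tends to $1/2$. The full efficiency is at most $\eta_a\simeq(a-1)^2/16$, so no downstream amplification can make a weak receptor efficient. A single two-state receptor is further limited by Eq. (8).

The constant $\eta_a$ also bounds autonomous sensors. In a bipartite steady state, let $l_y$ be the rate at which jumps of $y$ increase $I(X;Y)$, and let $\sigma_y$ be the entropy flow rate of those jumps. Apply Eq. (3) at one instant, with $p$ the law of $Y$ given $X$ and $q$ the law of $Y$. Averaging over $X$ gives $l_y\le g(\sigma_y-l_y)$, that is,

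$$
l_y\le\eta_a\,\sigma_y . \tag{9}
$$

*Discussion*—The closest earlier result is the bound $\eta\le1$ of Ref. [2]. Related bounds with unit coefficient hold for nonpredictive information [8] and for information flows, where $l_y\le\sigma_y$ [9,10]. The phosphorylation model of Ref. [9] approaches $l_y=\sigma_y$ with reactions that the input turns off completely. Equation (9) shows that an unbounded contrast is necessary for this. Since $\eta_a\to1$ as $a\to\infty$, Theorem 2 also shows that the coefficient of Ref. [2] is optimal when no contrast is specified.

Responses to small changes of barriers have been bounded by cycle affinities [11] and by entropy production [12,13]. Equation (3) is a counterpart for finite changes and for the distribution of the state at a single time. A bound relating stationary mutual information to the dissipation rate of a sensor appears in Ref. [14], with a constant that depends on the dynamics of the signal. The algebraic form of $\eta_a$ is familiar from linear response: it is the Kedem–Caplan maximal efficiency [15] of a converter with degree of coupling $(a-1)/(a+1)$. Here it holds at any distance from equilibrium.

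Two restrictions should be kept in mind. The receiver reads a state, and any memory that integrates the signal must be counted as part of the network. An observer of whole trajectories can detect a change of barriers even in equilibrium, and trajectory information is not bounded by dissipation [7]. Also, the networks of Theorem 2 let the input address many barriers separately. They establish the optimal constants and are not models of existing devices. We have not determined the exact optimum for a fixed alphabet and a fixed ratio $\tau/t_{\rm mix}$.

---

## End Matter

### Appendix A: Proof of Eq. (3)

At positive times $p$ and $q$ are strictly positive, and the integrated inequality extends to the initial time by continuity. We have

$$
\dot D=\sum_y\left[\dot p_y\ln(p_y/q_y)-\dot q_y\,p_y/q_y\right].
$$

Fix an edge from $y$ to $y'$ and drop its index. Put $u=w^+p_y$, $v=w^-p_{y'}$, $\delta=u-v$, and $G=\ln[w^+q_y/(w^-q_{y'})]$. Then $J=\gamma\delta$ and $F=\ln(u/v)$, and the edge contributes

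$$
\dot D_e=\gamma\delta\,(G-F)+u(1-e^{-G})-v(e^G-1).
$$

For $0\le s\le1$, define

$$
r(s)=v+s\delta>0,\qquad f(s)=\frac{e^G-1}{1+s(e^G-1)} .
$$

These satisfy $\int_0^1f\,ds=G$ and $\int_0^1(\delta/r)\,ds=F$. Moreover $(rf)'=\delta f-rf^2$, and $rf$ runs from $v(e^G-1)$ to $u(1-e^{-G})$. Completing the square in $f$ gives

$$
\dot D_e+\gamma\delta F=\int_0^1\left[(1+\gamma)\delta f-rf^2\right]ds\le\int_0^1\frac{(1+\gamma)^2\delta^2}{4r}\,ds=\frac{(1+\gamma)^2}{4}\,\delta F .
$$

Hence $\dot D_e\le(\gamma-1)^2\delta F/4$. Summing over edges proves Eq. (3).

### Appendix B: The counterflow exchanger

Take spins $A_1,\dots,A_R,B_1,\dots,B_R\in\{\pm1\}$. During a *contact* $(i,j)$, the spins $A_i$ and $B_j$ flip together at rate $\frac12b^{-A_iB_j}$, and the others are frozen. A flip preserves $A_iB_j$. It therefore has the same rate as its reverse and carries no entropy flow.

An *exchanger* performs all contacts with $1\le i\le j\le R$ in lexicographic order, each for a time $t_0$.

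**Lemma.** *If initially $\langle A_i\rangle=h$ and $\langle B_j\rangle=0$, then finally $R^{-1}\sum_j\langle B_j\rangle=\vartheta h$, with $\vartheta$ independent of $h$. One can choose $t_0$ and $R$ so that $\vartheta$ is arbitrarily close to $\sqrt{\eta_a}$.*

*Proof.* During a contact, $\langle A_i+B_j\rangle$ decays at rate $1/b$ and $\langle A_i-B_j\rangle$ decays at rate $b$. The two means are thus multiplied by the matrix

$$
\begin{pmatrix}\kappa&\omega\\ \omega&\kappa\end{pmatrix},\qquad \kappa+\omega=e^{-t_0/b},\quad\kappa-\omega=e^{-bt_0}.
$$

Its entries are positive and $\kappa+\omega<1$, so it contracts the $\ell^1$ norm. Define $\beta$ and $r$ in $(0,1)$ by

$$
\beta+\frac1\beta=\frac{1+\omega^2-\kappa^2}{\omega},\qquad r=\frac{\kappa}{1-\omega\beta}. \tag{B1}
$$

Both lie in that interval because $\kappa<1-\omega$. Substitution shows that the matrix maps $(1,\beta r)$ to $(r,\beta)$.

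Apply the sequence of linear maps to the auxiliary initial vector $A_i=1$, $B_j=\beta r^j$. By induction along the lexicographic order, contact $(i,j)$ receives $r^{j-i}(1,\beta r)$ and returns $r^{j-i}(r,\beta)$. Each $B_j$ therefore ends at $\beta$.

The vector $A_i=1$, $B_j=0$ differs from the auxiliary one by at most $1/(1-r)$ in $\ell^1$. By contraction, $|\vartheta-\beta|\le1/[R(1-r)]$.

As $t_0\to0$, Eq. (B1) gives $\beta+1/\beta\to2(b^2+1)/(b^2-1)$, so $\beta\to(b-1)/(b+1)=\sqrt{\eta_a}$. It remains to choose $t_0$ small and then $R$ large. ∎

### Appendix C: Construction for the direct transmitter

*Parameters.* Let

$$
\phi(h)=\tfrac{1+h}2\ln(1+h)+\tfrac{1-h}2\ln(1-h)=h^2/2+O(h^4).
$$

Choose an exchanger with $0<\vartheta<1$, a polarization $0<h<1$, and a number $0<\rho<\mu\equiv\vartheta h$. Taking $\vartheta$ close to $\sqrt{\eta_a}$, $h$ small, and $\rho$ close to $\mu$, we can ensure that

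$$
0<\Delta\equiv\frac{\phi(h)-\phi(\mu)}{\phi(\rho)}\le\eta_a^{-1}-1+\frac\epsilon3 . \tag{C1}
$$

These choices stay fixed while $n\to\infty$ through multiples of $R$. All asymptotic estimates below are uniform in the input and the starting state. Set

$$
M=\lfloor e^{n\phi(\rho)}/n\rfloor,\qquad\zeta=n^{-10},\qquad\ell=\lceil10\log_bn\rceil,\qquad\tau=n/\ln^2n .
$$

*Writer.* A writer state $(s,\sigma)$ consists of a clock value $s\in\{1,\dots,N\}$ and spins $\sigma=(A,B)\in\{\pm1\}^{2n}$. The spins form $n/R$ exchangers that share the clock. Each contact occupies $\nu=\lceil\ln n\rceil$ consecutive clock values, so $N=\nu R(R+1)/2$. The clock advances at rate $\lambda=\nu/t_0$.

Given sign patterns $u,v\in\{\pm1\}^n$, each pair in contact flips at rate

$$
\tfrac12\,b^{-u_iA_iv_jB_j}. \tag{C2}
$$

Consider a run of the clock in which the spins start from

$$
P_u(\sigma)=4^{-n}\prod_i(1+hu_iA_i).
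$$

The process of the variables $u_iA_i$ and $v_jB_j$ does not depend on $u$ or $v$. It is the process of Appendix B with random contact durations, each of mean $t_0$ and variance $t_0^2/\nu\to0$. Given these finitely many durations, the exchangers are independent and identically distributed, and their final means are continuous in the durations. Chebyshev's inequality therefore gives, at the end of the run,

$$
\frac1n\sum_jv_jB_j\to\mu\quad\text{in probability}. \tag{C3}
$$

*Code.* Given words $c(1),\dots,c(M)\in\{\pm1\}^n$, let $\hat m(\cdot)$ return the index of the word of largest overlap, with ties broken in a fixed way. We can choose the words so that, uniformly in $m$, both of the following hold with probability $1-o(1)$:

1. $\hat m(B)=m$ at the end of a run with $v=c(m)$;
2. $\hat m(A)=m$ when $\sigma$ is drawn from $P_{c(m)}$.

This is the usual random coding argument [4]. In each case the word to be decoded is $c(m)$ multiplied componentwise by a noise vector. The law of the noise does not depend on the code, and its empirical mean exceeds $\rho$ with probability $1-o(1)$.

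Draw $2M$ independent uniform words. By the Chernoff bound, the probability that some wrong word has overlap at least $n\rho$ is at most $2Me^{-n\phi(\rho)}\le2/n$. For some choice of words, the sum of the two error probabilities is thus $o(1)$ on average over $m$, counting ties as errors. Keep the better half of the words.

*Register and network.* A register state $[z,i]$ has a label $z\in\{1,\dots,M\}$ and a level $i\in\{0,\dots,\ell\}$. The state space $\mathcal Y$ is the disjoint union of the writer and register states.

Under input $m$, the flips (C2) use $u=\mathbf 1\equiv(1,\dots,1)$ and $v=c(m)$. The other edges are as follows, with $s<N$ and $i<\ell$.

| edge | transition | forward rate | backward rate |
|---|---|---|---|
| clock | $(s,\sigma)\to(s+1,\sigma)$ | $\lambda$ | $\zeta\lambda$ |
| store | $(N,\sigma)\to[\hat m(B),0]$ | $\lambda$ | $\zeta\lambda\,Q(\sigma)$ |
| up | $[z,i]\to[z,i+1]$ | $1$ | $\zeta$ |
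| down | $[z,i+1]\to[z,i]$ | $\gamma_z$ | $\zeta\gamma_z$ |
| load | $[z,\ell]\to(1,\sigma)$ | $P_{\mathbf 1}(\sigma)$ | $\zeta/M$ |

Here $\gamma_z=b$ if $z=m$ and $\gamma_z=1/b$ otherwise, and

$$
Q(\sigma)=4^{-n}\prod_j\left[1+\mu\,c_j(\hat m(B))\,B_j\right].
$$

The network is connected and all rates are positive. The input affects only the flips and the down edges, through factors $b^{\pm1}$ common to both directions. The channel is therefore catalytic with contrast $a$.

The sum of $Q(\sigma)$ over all $\sigma$ with a given decoded label is at most one. Hence the tabulated backward rates out of any state sum to $O(\zeta\ln n)$.

### Appendix D: Relaxation and entropy production

Fix the input $m$. Let the *forward process* be the one obtained by deleting the tabulated backward jumps, while keeping the entropy flow assigned to every other jump. Couple it to the true process until the first backward jump. The two agree throughout a use except with probability $O(\tau\zeta\ln n)=O(n^{-9})$.

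*Time to reach the correct label.* In the forward process, call the part of a trajectory from a load to the next store, both included, a *pass*. A pass has mean duration $N/\lambda=O(1)$. By property 1 of the code, it ends at $[m,0]$ with probability $1-o(1)$.

Regard a load as a step to level $\ell+1$. For $z\ne m$ the level has drift at least $1-1/b$, so the register is left in mean time $O(\ell)$. For $z=m$ the drift is $-(b-1)$ at all positive levels, so level $0$ is reached or the register is left in mean time $O(\ell)$.

Let $T$ be the hitting time of $[m,0]$. The number of passes before $T$ has a geometric tail. It follows that $\langle T\rangle\le C\ln n$ from every state, for some constant $C$. By Markov's inequality and the Markov property,

$$
\Pr(T>2jC\ln n)\le2^{-j},\qquad j=1,2,\dots \tag{D1}
$$

*Retention.* Start from $[m,0]$. Until the register is left, $b^{i(t)}-(b-1)t$ is a supermartingale. A load within time $\tau$ thus has probability at most $(1+b\tau)b^{-\ell-1}=O(n^{-9})$.

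Let $E$ be the event that the two processes agree during the use, that $T\le\tau$, and that no load occurs between $T$ and $\tau$. We have shown that $\Pr(E^c)=O(n^{-9})$ from every starting state. On $E$ the use ends in the register with label $m$.

The pairs $(m_k,Y_k)$ form a finite Markov chain with positive transition probabilities, so the limits $I$ and $\Sigma_{\rm s}$ exist. Fano's inequality gives

$$
I=[1-o(1)]\ln M=[1-o(1)]\,n\phi(\rho). \tag{D2}
$$

*Mixing time.* From $[m,0]$ until a load, the level follows the birth–death chain on $\{0,1,\dots\}$ with up rate $1$ and down rate $b$. A monotone coupling with the stationary chain shows that this chain is at $0$ with probability at least $1-1/b$ at all times.

By Eq. (D1), the true process is therefore at $[m,0]$ at time $2C\ln n$ with probability at least $(1-1/b)/2-o(1)$, from every state. Total variation distances contract by a fixed factor over this time. Hence $t_{\rm mix}=O(\ln n)$, which gives Eq. (7).

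*Entropy flow of a pass.* Each tabulated forward jump carries a flow $\ln(1/\zeta)$. A load carries the additional flow $\ln[MP_{\mathbf 1}(\sigma)]$, and a store the additional flow $-\ln Q(\sigma)$. Flips carry none. The additional flow of one pass is

$$
W=\ln M+\sum_i\ln(1+hA_i)-\sum_j\ln\left[1+\mu\,c_j(\hat m(B))B_j\right],
$$

with $A$ taken at the load and $B$ at the store. We always have $|W|=O(n)$. The first sum has mean $n\phi(h)$. By Eq. (C3) and property 1, the second sum divided by $n$ tends to $\phi(\mu)$ in probability. Thus

$$
\langle W\rangle=\ln M+n[\phi(h)-\phi(\mu)]+o(n)>0. \tag{D3}
$$

*Entropy flow of a use.* Start in the register, and let $\Phi_T$ be the flow of the forward process up to time $T$. The mean number of tabulated jumps up to $T$ is $O(\ln n)$, so the terms $\ln(1/\zeta)$ contribute $O(\ln^2n)$. Whether a first pass occurs is independent of the spins drawn at its load. The mean number of further passes is $o(1)$. Hence $\langle\Phi_T\rangle\le\langle W\rangle+o(n)$.

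On $E$, the flow of the true process is $\Phi_T$ plus that of the later up and down jumps. Those jumps contribute at most $(1+b)\tau\ln(1/\zeta)=o(n)$ on average.

To control $E^c$, note that every jump carries a flow of size $O(n)$ and that the total jump rate is $O(n)$. The flow of a use therefore has root mean square $O(n^3)$, and by Eq. (D1) so does $\Phi_T$. By the Cauchy–Schwarz inequality, $E^c$ contributes $O(n^{3-9/2})$ to either mean.

Every use after the first starts in the register, with label $m_{k-1}$, except with probability $O(n^{-9})$. The exceptional starts contribute $o(1)$. Since the Shannon entropy of the state is bounded, $\Sigma_{\rm s}$ is the long-run mean flow per use. Equations (D2) and (D3) now give

$$
\Sigma_{\rm s}\le\langle W\rangle+o(n)=[1+\Delta+o(1)]\,I .
$$

Together with Eq. (C1), this proves Theorem 2(a).

The conclusion also holds with the steady-state definitions of $I$ and $\Sigma_{\rm s}$ in Ref. [2]. A steady state is unchanged by a use, so it has mass $1-O(n^{-9})$ on the $\ell+1$ states with the correct label. The same is true of the distribution at the end of any use. As $\ln|\mathcal Y|=O(n)$, all these distributions have Shannon entropy $o(n)$, and the estimates above apply unchanged.

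### Appendix E: Construction for the transmitter with memory

The input is now $(m',m)=(m_{k-1},m_k)$, with $m_0$ fixed arbitrarily. Keep the network of Appendix C, controlled by $m$, but multiply both rates of its load edges by $\xi=\min(\epsilon/3,1/2)$.

Add a second writer with its own clock and store edges. Its flips (C2) use $u=c(m')$ and $v=c(m)$. Its load edges $[z,\ell]\to(1,\sigma)$ have forward rate $(1-\xi)P_{c(z)}(\sigma)$. Their backward rate is $(1-\xi)\zeta$ if $\hat m(A)=z$, and $(1-\xi)\zeta/M$ otherwise.

The load rates do not depend on the input, so the channel is still catalytic with contrast $a$. The total forward load rate is still one, and the backward rates out of any state still sum to $O(\zeta\ln n)$.

A pass uses the first writer with probability $\xi$. For large $n$ it therefore ends at $[m,0]$ with probability at least $\xi/2$, whatever the old label. The estimates of Appendix D for $T$, $E$, $I$, and $t_{\rm mix}$ remain valid.

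Except with probability $O(n^{-9})$, a use after the first starts in the register with label $z=m'$. In the second writer, the loaded pattern $c(z)$ then agrees with $u$. The first pass thus succeeds with probability $1-o(1)$ in either writer, and the mean number of further passes is again $o(1)$.

In the second writer, the first sum in $W$ becomes $\sum_i\ln[1+hc_i(z)A_i]$, which has the same mean $n\phi(h)$. The term $\ln M$ is absent unless $\hat m(A)\ne z$, an event of probability $o(1)$ by property 2 of the code. For the first pass, Eq. (D3) is therefore replaced by

$$
\langle W\rangle=\xi\ln M+n[\phi(h)-\phi(\mu)]+o(n)>0 .
$$

The rest of Appendix D gives $\Sigma_{\rm s}\le[\xi+\Delta+o(1)]\,I$. Together with Eq. (C1), this proves Theorem 2(b).

### Appendix F: Proof of Theorem 3

Write $\pi^x$ for the steady state under input $x$ and $P_x$ for the evolution over a time $t_{\rm mix}$. Let $d(p,q)=\|\sqrt p-\sqrt q\|_2$ be the Hellinger distance, which satisfies $d^2\le D$. We use two known facts.

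- If any two rows of a stochastic matrix are within total variation distance $1/4$, then it contracts every $f$-divergence, in particular $D$ and $d^2$, by a factor $1/4$ [16].
- Under a fixed input $x$, the entropy produced is at least the decrease of $D(p\|\pi^x)$ [17].

Consider a window of length $t_{\rm mix}$ with input $x$, initial distribution $p$, and entropy production $\Sigma$. The two facts give $\Sigma\ge\frac34d^2(p,\pi^x)$. Equation (3), with the rates of another input $x'$ as the reference, gives

$$
d^2(pP_x,pP_{x'})\le\alpha\Sigma,\qquad\alpha=\frac{(a-1)^2}{4a}.
$$

By the triangle inequality and contraction,

$$
\begin{aligned}
d(\pi^x,\pi^{x'})&\le d(\pi^x,pP_x)+d(pP_x,pP_{x'})+d(pP_{x'},\pi^{x'})\\
&\le d(p,\pi^x)+\sqrt{\alpha\Sigma}+\tfrac12d(\pi^x,\pi^{x'}).
\end{aligned}
$$

Using the Cauchy–Schwarz inequality and $1+\alpha\le a$, we find

$$
d^2(\pi^x,\pi^{x'})\le4\left(\sqrt{4/3}+\sqrt\alpha\right)^2\Sigma\le\tfrac{28}3\,a\Sigma\qquad\text{for all }x'.
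$$

Any two steady states are thus within squared distance $38a\Sigma$. By convexity of $d^2$, so are any steady state and any mixture of steady states.

To return to relative entropy, we use the standard comparison

$$
D(p\|q)\le(2+\ln V)\,d^2(p,q)\qquad\text{if }p\le Vq. \tag{F1}
$$

It follows by setting $z^2=p_y/q_y$ in

$$
z^2\ln z^2-z^2+1\le\left[2+\max(0,\ln z^2)\right](z-1)^2
$$

and averaging over $q$. The scalar inequality follows from $\ln z\le(z-1/z)/2$ for $z\ge1$ and $\ln z\le2(z-1)/(z+1)$ for $z\le1$.

For an input distribution $\pi_{x'}$, the output mixture $\bar\pi$ satisfies $\pi^{x'}\le\bar\pi/\pi_{x'}$. By Eq. (F1), the mutual information is at most

$$
\sum_{x'}\pi_{x'}(2-\ln\pi_{x'})\,d^2(\pi^{x'},\bar\pi)\le38a\,(2+\ln|\mathcal X|)\,\Sigma .
$$

The same bound therefore holds for $\mathcal C$. Summing over $\lfloor\tau/t_{\rm mix}\rfloor$ disjoint windows proves Eq. (8). ∎

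---

### References

[1] R. Landauer, Science **272**, 1914 (1996).

[2] N. Freitas, P. E. Harunari, and M. Esposito, *Thermodynamic efficiency of communication channels*, arXiv:2609.25934.

[3] F. Tasnim, N. Freitas, and D. H. Wolpert, *Entropy production in communication channels*, arXiv:2302.04320.

[4] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. (Wiley, 2006).

[5] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **71**, 4135 (1974); J. Ninio, Biochimie **57**, 587 (1975).

[6] C. H. Bennett, Int. J. Theor. Phys. **21**, 905 (1982).

[7] A. C. Barato, D. Hartich, and U. Seifert, Phys. Rev. E **87**, 042104 (2013).

[8] S. Still, D. A. Sivak, A. J. Bell, and G. E. Crooks, Phys. Rev. Lett. **109**, 120604 (2012).

[9] A. C. Barato, D. Hartich, and U. Seifert, New J. Phys. **16**, 103024 (2014).

[10] J. M. Horowitz and M. Esposito, Phys. Rev. X **4**, 031015 (2014).

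[11] J. A. Owen, T. R. Gingrich, and J. M. Horowitz, Phys. Rev. X **10**, 011066 (2020).

[12] K. Ptaszyński, T. Aslyamov, and M. Esposito, *Dissipation bounds precision of current response to kinetic perturbations*, arXiv:2406.08361.

[13] E. Kwon, H.-M. Chun, H. Park, and J. S. Lee, *Fluctuation-response inequalities for kinetic and entropic perturbations*, arXiv:2411.18108.

[14] S. G. Das *et al.*, *A universal lower bound on the free energy cost of molecular measurements*, arXiv:1608.07663.

[15] O. Kedem and S. R. Caplan, Trans. Faraday Soc. **61**, 1897 (1965).

[16] J. E. Cohen, Y. Iwasa, Gh. Rautu, M. B. Ruskai, E. Seneta, and Gh. Zbaganu, Linear Algebra Appl. **179**, 211 (1993).

[17] M. Esposito and C. Van den Broeck, Phys. Rev. E **82**, 011143 (2010).
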